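\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\DeclareMathOperator{\sgn}{sgn}
\newcommand{\R}{\mathbb{R}}
\newcommand{\HH}{\mathtt{H}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\av}[1]{\langle #1\rangle}
\newtheorem{maintheorem}{Main Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\title{On the Ill-Posedness of the Wave Equation under Twisting and Other Monotone Pointwise Finite-Time Feedbacks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper studies the string $u_{tt}-u_{xx}+F(u,u_t)=d$ under a pointwise feedback $F$ that is odd and nondecreasing in each argument. Suppose that $F$ stabilizes the string, or only the double integrator, in finite time despite small constant disturbances, with a settling time bounded by a power of the initial size. We prove that the undisturbed closed loop then has a continuum of solutions for a dense set of initial states. For $F=\phi(u)+\psi(u_t)$ with $\phi$ concave on $(0,\infty)$, we show that uniqueness holds if and only if $\int_0^1 ds/\sqrt{s\phi(s)}=\infty$. For the pointwise twisting law with any positive gains, we give smooth data with no strong solution and $C^{1,1}\times C^{0,1}$ data with two solutions. This answers a well-posedness question of Labbadi, Roman and Chitour in the negative.
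\end{abstract}

\noindent\textbf{Keywords:} Finite-Time Stabilization, Second-Order Sliding Modes, Wave Equation, Non-Uniqueness.

\section{Introduction}

A static feedback that brings a system to rest in finite time makes trajectories merge, so the closed loop cannot be solved uniquely backward in time. The basic question for such a design is whether it can still be solved uniquely forward in time.

Several approaches address this question in infinite dimension. The first is the theory of maximal monotone operators \cite{Brezis}. It covers the string with dry friction \cite{BCD,Haraux}, and Labbadi, Roman and Chitour \cite{LRC} used it to obtain well-posed and robustly fixed-time stable loops in Hilbert spaces, see also \cite{FLO}. A second approach, suited to boundary feedback, follows the characteristics \cite{CMM}. A third one relies on regularization or viability \cite{Orlov,Levaggi}, and its limitations are discussed in \cite{LRC}.

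For a string with distributed actuation, the control acts on the acceleration and must stop both the position and the velocity. It is then natural to apply, at every point, a law designed for the double integrator \cite{Levant93,Levant07,BB98}. This leads to
\begin{equation}\label{sys}
u_{tt}-u_{xx}+\F(u,u_t)\ni d,\qquad u(t,0)=u(t,1)=0,\qquad (u,u_t)(0)=X_0,
\end{equation}
where $\F$ is the Filippov regularization of a function $F:\R^2\to\R$. The best known example is the twisting law
\begin{equation}\label{twist}
F(s,v)=k_1\sgn s+k_2\sgn v .
\end{equation}
A variant based on the functional sign $u/\|u\|_{L^2}$ was proposed in \cite{POU}. The well-posedness and the convergence of \eqref{sys}--\eqref{twist} form the open problem with which \cite{LRC} ends. For $k_2=0$ one obtains the signum-Gordon equation \cite{AKT}.

Sufficient conditions for uniqueness, modeled on those for ordinary differential equations, are classical for semilinear wave equations \cite{DW,Shanahan}, and logarithmic nonlinearities are treated in \cite{CH}. For a repulsive non-Lipschitz force, it is easy to see that a solution can leave the rest state spontaneously. For a restoring force, the energy inequality excludes this, and a counterexample needs another mechanism. The closest ones known to us concern impacts accumulating at the initial time \cite{Schatzman}, linear hyperbolic equations with oscillating coefficients \cite{CJS}, and solutions below Lipschitz regularity for quadratic derivative nonlinearities \cite{QZ}. None of them applies to \eqref{sys}.

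In this paper we show that the twisting loop is ill-posed, and that the defect is shared by a whole class of designs. We consider all laws that are odd and nondecreasing in each variable, with no continuity assumption. We first prove that, in this class, uniqueness is incompatible with robust finite-time stabilization with a power bound on the settling time. Such a bound follows from homogeneity, or from an inequality $\dot V\le-cV^{\alpha}$ with $\alpha<1$ and $V$ Lipschitz, cf.\ \cite{BB00}. We then determine the exact threshold for uniqueness when $F=\phi(s)+\psi(v)$ with $\phi$ concave on $(0,\infty)$. We finally treat \eqref{twist} with more regular data. All counterexamples have $d=0$ and consist of Lipschitz solutions. We do not settle the convergence part of the question in \cite{LRC}.

The mechanism is overcompensation. We prepare $N$ small regions of space-time, none of which can influence another, in which the string is close to zero. An error $W$ created earlier reaches all of them, and the feedback in each removes a small fraction $\vartheta$ of it. In their common future the corrections add up, and the error becomes $(1-N\vartheta)W$. Infinitely many such amplifiers can be placed in a finite time interval.

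The proof uses several known ideas. A cascade of amplifications accumulating at $t=0$ appears in \cite{Schatzman,CJS}. Smoothing a nonlinearity by fast oscillations is the dither technique \cite{ZS}, and our averaged system is of the type derived in \cite{MPT}. Solutions are selected by a shooting argument in the spirit of Wa\.zewski.

Section~\ref{sec:prelim} fixes the notion of solution. Section~\ref{sec:main} states the main results and Section~\ref{sec:proofs} proves them. Section~\ref{sec:ex} applies them to standard controllers, and Section~\ref{sec:concl} lists open questions.

\section{Notations and Preliminaries}\label{sec:prelim}

The state space is $\HH=H^1_0(0,1)\times L^2(0,1)$, and $\mathtt D=(H^2\cap H^1_0)\times H^1_0$ is the domain of the wave operator. A state $(u_0,u_1)\in\HH$ is called Lipschitz if its slope $u_0'$ and its velocity $u_1$ are bounded. We set $\sgn 0=0$.

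\begin{definition}
A \emph{monotone law} is a Borel function $F:\R^2\to\R$ that is nondecreasing in each variable and satisfies $F(-s,-v)=-F(s,v)$. Its Filippov regularization is
\[
\F(s,v)=[F^-(s,v),F^+(s,v)],\qquad F^\pm(s,v)=\lim_{\varepsilon\downarrow0}F(s\pm\varepsilon,v\pm\varepsilon).
\]
\end{definition}

\begin{definition}
Let $d\in L^2((0,T)\times(0,1))$. A \emph{solution} of \eqref{sys} on $[0,T]$ is a function with $(u,u_t)\in C([0,T];\HH)$ and $(u,u_t)(0)=X_0$, such that $u_{tt}-u_{xx}+h=d$ for some $h\in L^2$ with $h\in\F(u,u_t)$ a.e. It is \emph{strong} if $(u,u_t)(t)\in\mathtt D$ for all $t$. A state $X_0$ is \emph{branching} if, for $d=0$ and every small $T>0$, there is a continuum of distinct Lipschitz solutions on $[0,T]$.
\end{definition}

Given $x_0\in(0,1)$, we use the coordinates $\xi=t+x-x_0$ and $\eta=t-x+x_0$. Then $u_t=u_\xi+u_\eta$ and $u_{tt}-u_{xx}=4u_{\xi\eta}$, so we put $G=F/4$. The past of a point and the Duhamel integral are
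\[
D(\xi,\eta)=\{(\xi',\eta'):\ \xi'\le\xi,\ \eta'\le\eta,\ \xi'+\eta'\ge0\},\qquad
\I f(\xi,\eta)=\iint_{D(\xi,\eta)}f\,d\xi'd\eta' .
\]
At points whose past avoids the boundary, d'Alembert's formula reads $u=A(\xi)+B(\eta)+\I(u_{\xi\eta})$, where $A+B$ is the free wave with the same initial state.

We write $F_\kappa$ for the convolution of $F$ with a smooth probability density supported in $(-\kappa,\kappa)^2$. Thus
\begin{equation}\label{moll}
F(s-\kappa,v-\kappa)\le F_\kappa(s,v)\le F(s+\kappa,v+\kappa).
\end{equation}
The next lemma, a variant of Minty's argument, gives in particular the existence of solutions.

\begin{lemma}\label{lem:closure}
Let $F$ be a bounded monotone law. Let $\kappa_m\to0$, $X_m\to X_0$ in $\HH$, and $d_m\to d$ in $L^2$ on bounded time intervals. Let $\chi_m\to\chi$ a.e.\ be indicator functions on $\R_+\times(0,1)$. Let $u_m$ be the solution of
\[
\partial_t^2u_m-\partial_x^2u_m+\chi_mF_{\kappa_m}(u_m,\partial_tu_m)=d_m
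\]
issued from $X_m$. Then a subsequence converges locally uniformly to a global solution of $u_{tt}-u_{xx}+\chi\F(u,u_t)\ni d$ issued from $X_0$.
\end{lemma}

\begin{proof}
By a diagonal argument we may work on a bounded time interval. Set $v_m=\partial_tu_m$ and $h_m=F_{\kappa_m}(u_m,v_m)$. The energy is bounded. Along a subsequence, $u_m\to u$ uniformly and, weakly in $L^2$,
\[
v_m\rightharpoonup v=u_t,\quad h_m\rightharpoonup h,\quad h_mv_m\rightharpoonup\zeta,\quad F_{\kappa_m}(u_m,c)\rightharpoonup h_c\in\F(u,c)\quad(c\in\mathbb Q).
\]
Then $u_{tt}-u_{xx}+\chi h=d$, and the energy identity for $u_m-u$ gives $\iint\chi(\zeta-hv)\le0$.

By Helly's theorem we may assume that $F_{\kappa_m}(\cdot,c)$ converges pointwise to a monotone function $\phi_c$. The product $F_{\kappa_m}(u_m,c)v_m$ is the time derivative of a primitive of $F_{\kappa_m}(\cdot,c)$ evaluated at $u_m$, so it converges weakly to $\phi_c(u)v$. This limit equals $h_cv$. Indeed, $h_c=\phi_c(u)$ where $\phi_c$ is continuous at $u$, and $v=0$ a.e.\ on the countably many remaining level sets.

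Passing to the limit in $(h_m-F_{\kappa_m}(u_m,c))(v_m-c)\ge0$ now gives
\[
\zeta-hv+(h-h_c)(v-c)\ge0\quad\text{a.e., for all }c\in\mathbb Q .
\]
Letting $c\to v$ yields $\zeta\ge hv$, hence $\zeta=hv$ on $\{\chi=1\}$. On that set $(h-h_c)(v-c)\ge0$. Letting $c$ tend to $v$ from each side gives $h\in\F(u,v)$.
\end{proof}

\begin{remark}\label{rem:trunc}
If $G$ is unbounded, its truncation $\max(-K,\min(K,G))$, $K\ge1$, is a monotone law. For a Lipschitz state and bounded $d$, d'Alembert's formula bounds $u$, $u_t$ and $u_x$ on $[0,1/K]$ for every solution of the truncated problem. The bound depends only on the bounds for the data. For large $K$, these functions are therefore Lipschitz solutions of \eqref{sys} on $[0,1/K]$.
\end{remark}

\section{Main results}\label{sec:main}

\subsection{General monotone laws}

Fix $\varphi\in C_c^\infty(0,1)$ equal to $1$ near $x=1/2$.

\begin{maintheorem}\label{th:general}
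Let $F$ be a monotone law. The branching states are dense in $\HH$ if one of the following conditions holds.
\begin{itemize}
\item[(i)] There are $\bar d,C,\gamma>0$ such that, for every constant $d\in[-\bar d,\bar d]$ and every small $s>0$, each solution of \eqref{sys} issued from $(s\varphi,0)$ vanishes at all times $t\ge Cs^\gamma$ at which it is defined.
\item[(ii)] There are $\bar d,C,\gamma>0$ such that, for every constant $d\in[-\bar d,\bar d]$ and every small $s>0$, each maximal solution of
\begin{equation}\label{ode}
\ddot Y+\F(Y,\dot Y)\ni d,\qquad Y(0)=s,\quad\dot Y(0)=0,
\end{equation}
has a zero in $[0,Cs^\gamma]$.
\item[(iii)] There are $v_*,c,\gamma>0$ such that
\begin{equation}\label{crit}
\lim_{s\downarrow0}F(s,v_*)>0\qquad\text{and}\qquad\int_{-1}^1F(s,v)\,dv\ge cs^{1-\gamma}\quad\text{for small }s>0 .
\end{equation}
\end{itemize}
\end{maintheorem}

Thus no monotone law gives both unique solutions and robust finite-time stabilization of the string with a power bound on the settling time. We prove (i)$\Rightarrow$(ii)$\Rightarrow$(iii). The last condition is the one to check in practice.

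\subsection{Additive laws}

\begin{maintheorem}\label{th:osgood}
Let $F(s,v)=\phi(s)+\psi(v)$, where $\phi$ and $\psi$ are odd and nondecreasing, and $\phi$ is positive and concave on $(0,\infty)$. If
\begin{equation}\label{osgood}
\int_0^1\frac{ds}{\sqrt{s\phi(s)}}=\infty ,
\end{equation}
then \eqref{sys} has at most one solution for every $X_0\in\HH$ and every $d$. If \eqref{osgood} fails, then the branching states are dense in $\HH$.
\end{maintheorem}

The first assertion follows from a classical Osgood argument. The converse is the new part. It shows that no damping $\psi$ of this type restores uniqueness.

\subsection{The twisting law}

The branching states above are Lipschitz. For the twisting law, ill-posedness also occurs for states in $\mathtt D$.

\begin{maintheorem}\label{th:twist}
Let $F$ be given by \eqref{twist} with $k_1>0$ and $k_2\ge0$, and let $d=0$.
\begin{itemize}
\item[(a)] There is $X_0\in C_c^\infty(0,1)^2$ that admits no strong solution on any interval $[0,T]$.
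\item[(b)] There is a compactly supported $X_0\in C^{1,1}\times C^{0,1}$, smooth outside one point, that admits two global Lipschitz solutions which differ on every interval $[0,T]$.
\end{itemize}
\end{maintheorem}

\begin{remark}
By Lemma~\ref{lem:closure}, the twisting loop always has a global solution. Existence therefore fails among strong solutions, and uniqueness fails among finite-energy solutions. We do not claim that the solutions in (b) are strong.
\end{remark}

\section{Proof of the main results}\label{sec:proofs}

\subsection{A criterion for branching}\label{sec:crit}

In this subsection $|G|\le K$. Unbounded laws are handled in Remark~\ref{rem:dense}. Put
\[
\beta(s,r)=\int_{-r}^rG(s,v)\,dv=\int_{-r}^r\big(G(s,v)-G(0,v)\big)\,dv .
\]
This function is nondecreasing in $s$, and also in $r$ when $s\ge0$.

The construction depends on constants $b_0>0$ and $0<r_-\le r_+$. It also depends on sequences, defined for large $n$, of numbers $r_n\in[r_-,r_+]$, $\ell_n>0$, $L_n\ge1$, integers $N_n\ge2$, and decreasing amplitudes $s_n>0$. We set
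\begin{gather*}
S_n=N_ns_n,\qquad\tau_n=3N_n(2L_n+1)\ell_n,\qquad t_n=\sum_{j\ge n}\tau_j,\\
R=4b_0+3r_+,\qquad c_*=\frac{r_-}{18r_+^2},\qquad\beta(s)=\beta(s,R),
\end{gather*}
and assume $t_n<\infty$. We fix a large $n_0$ and work in $[-T,T]^2$, where $T=t_{n_0}$. Constants $c,C>0$ never depend on $n$.

\paragraph{Geometry.}
Divide the middle third of $I_n=[t_{n+1},t_n]$ into $N_n$ equal intervals. The central part of length $\ell_n$ of each of them is a \emph{flat} of stage $n$. A flat thus has its own gap of length $L_n\ell_n$ on each side.

Let $\sigma$ reflect each $I_n$ about its midpoint and be the identity on $[-T,0]$. The \emph{cells} of stage $n$ are the $N_n$ squares $J\times\sigma(J)$, where $J$ is a flat of stage $n$. Their union is $\mathcal C_n$. Put
\[
\Delta_n=D(t_n,t_n),\qquad\Omega_n=\Delta_n\setminus\Delta_{n+1}.
\]
The past of a point in a cell of stage $n$ contains $\Delta_{n+1}$ and meets no other cell of stage $n$.

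Let $b=0$ on the flats and $b=b_0$ elsewhere. Let $a_0=b$, except on the two outer thirds of each $I_n$. There $a_0$ is the constant determined by $\int_{I_n}(a_0+b)=0$, which lies in $[-2b_0,-b_0]$. Let $A$ and $B$ be the primitives of $a_0$ and $b$ vanishing at $0$. Then $A(t_n)+B(t_n)=0$, and
\begin{equation}\label{AB}
A=-B\circ\sigma\ \text{ on the middle thirds},\qquad -A(I_n)\subset B(I_n).
\end{equation}
Let $r=r_n$ on $I_n$ and $r=r_-$ on $[-T,0]$.

We first solve an averaged problem, in which the two travelling waves carry fast variables $y,z\in[-1,1]$. The means in $y$, in $z$ and in both are denoted by $\av\cdot_y$, $\av\cdot_z$ and $\av\cdot$. We use a slightly modified law $\tilde G$. On a product of two flats contained in $\Omega_n\setminus\mathcal C_n$, the value $\tilde G(s,v)$ is the mean of $G(\cdot,v)$ over $[s-s_n,s+s_n]$. At all other points $(\xi,\eta)$ we set $\tilde G=G$.

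\begin{lemma}\label{lem:avg}
If $n_0$ is large, there are a Lipschitz function $U(\xi,\eta)$ and bounded Borel functions $a(\xi)$, $p(\xi,\eta,y)$, $q(\xi,\eta,z)$ such that, with $V=p+q$ and $f=-\av{\tilde G(U,V)}$,
\begin{align}
U_\xi&=a(\xi)+\int_{\sigma(\xi)}^\eta f\,d\eta',&
U_\eta&=b(\eta)+\int_{\sigma(\eta)}^\xi f\,d\xi',\label{U}\\
p&=a(\xi)+r(\xi)y-\int_{\sigma(\xi)}^\eta\av{\tilde G(U,V)}_z\,d\eta',&
q&=b(\eta)+r(\eta)z-\int_{\sigma(\eta)}^\xi\av{\tilde G(U,V)}_y\,d\xi'.\label{pq}
\end{align}
They have the following properties.
\begin{itemize}
\item[(1)] $a=a_0$ outside the outer thirds, $U(t_n,t_n)=0$, and
\begin{equation}\label{grad}
|U_\xi-a_0|+|U_\eta-b|\le7Kt_n\le b_0/2\quad\text{on }[-t_n,t_n]^2 .
\end{equation}
\item[(2)] On the cells, $U=f=0$ and $V$ is odd in $(y,z)$.
\item[(3)] For a.e.\ $(\xi,\eta)$, and for uniformly distributed $(y,z)$, the variables $p$, $q$, $V$ have densities at most $1/r_-$. One has $|V|\le R$ and $|V-a-b|\le3\max(r(\xi),r(\eta))$. The density of $V$ is at least $c_*$ on $\{|v-a-b|\le\min(r(\xi),r(\eta))\}$.
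\end{itemize}
\end{lemma}

\begin{proof}
Let $\mathcal K$ be the set of functions $f$ on $[-T,T]^2$ with $|f|\le K$ and $f=0$ on the cells. It is convex, compact and metrizable for the weak-$*$ topology.

\emph{Step 1: from $f$ to $U$.} For $f\in\mathcal K$, the two formulas \eqref{U} are compatible and define $U$ with $U(0,0)=0$. We take $a=a_0$ plus a constant on each outer third. The two constants of stage $n$ are chosen so that $U$ has the same value at $(t_{n+1},t_{n+1})$, at the center of $I_n^2$ and at $(t_n,t_n)$. The integrals in \eqref{U} are at most $K\tau_n$ on $I_n^2$, so these constants are at most $3K\tau_n$ in modulus. This gives (1).

On the square of the middle third of $I_n$, the function $U-A-B$ is the integral of $f$ over the characteristic triangle between $(\xi,\eta)$ and the line $\eta=\sigma(\xi)$. By \eqref{AB}, $U$ therefore vanishes on the cells. If $f_k\to f$ weakly-$*$, then $U_k\to U$ and $a_k\to a$ uniformly.

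\emph{Step 2: from $U$ to $(p,q)$.} Consider the pairs $(p,q)$ for which $p-a-ry$ and $q-b-rz$ are bounded by $r_-/4$ and are $(r_-/2)$-Lipschitz in $y$ and $z$ respectively. They form a closed subset of $L^1$.

For such a pair, $\partial_yp\in[r/2,3r/2]$. Hence the density of $p$ lies in $[1/(3r),1/r]$ on the range of $p$. This range contains $a+[-3r/4,3r/4]$ and is contained in $a+[-5r/4,5r/4]$. The same holds for $q$, and (3) follows by convolution.

Since $\tilde G(s,\cdot)$ has total variation at most $2K$,
\begin{equation}\label{lip}
\av{|\tilde G(s,v+q)-\tilde G(s,v'+q)|}_z\le\frac{2K}{r_-}|v-v'| ,
\end{equation}
and likewise with $p,y$ in place of $q,z$. For small $T$, the right-hand sides of \eqref{pq} therefore preserve this set of pairs and define a contraction in $L^1$. Let $(p,q)$ be the fixed point.

On a cell, \eqref{pq} is a closed system with $U=a=b=0$. It is invariant under $(p(y),q(z))\mapsto(-p(-y),-q(-z))$. By uniqueness, $V$ is odd there. Thus $f\mapsto-\av{\tilde G(U,V)}$ maps $\mathcal K$ into itself.

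\emph{Step 3: continuity.} If $f_k\to f$ weakly-$*$, then
\[
\int_{-R}^R|\tilde G(U_k,v)-\tilde G(U,v)|\,dv\to0\quad\text{for a.e. }(\xi,\eta).
\]
On the cells, this holds because $U_k=U=0$. On the other products of flats, $\tilde G$ is Lipschitz in $s$. Elsewhere the integral equals $|\beta(U_k)-\beta(U)|$, the level sets of $U$ are negligible by \eqref{grad}, and $\beta$ has countably many jumps. With (3) and \eqref{lip}, it follows that the fixed points and the images of $f_k$ converge in $L^1$. The Schauder--Tychonoff theorem concludes the proof.
\end{proof}

By (2) and (3), on a cell of stage $n$ and for $s\ge0$,
\begin{equation}\label{resp}
c_*\beta(s,r_n)\le\av{G(s,V)}=-\av{G(-s,V)}\le\beta(s,3r_n)/r_- .
\end{equation}

We next replace the fast variables by actual oscillations. Given measurable functions $y,z:[-T,T]\to[-1,1]$, write $H^*(\xi,\eta)=H(\xi,\eta,y(\xi),z(\eta))$. Set $\hat f=-\tilde G(U,V^*)$, and define $\hat U$ by $\hat U(0,0)=0$ and
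\[
\hat U_\xi=a(\xi)+r(\xi)y(\xi)+\int_{\sigma(\xi)}^\eta\hat f\,d\eta',\qquad
\hat U_\eta=b(\eta)+r(\eta)z(\eta)+\int_{\sigma(\eta)}^\xi\hat f\,d\xi' .
\]
Put $\delta_n=s_n/n$ and $\Sigma_n=\{0,\pm s_n/4,\pm2s_n,\pm2S_n\}$.

\begin{lemma}\label{lem:sample}
One can choose $y$ and $z$ so that the following holds for all $n\ge n_0$ and $s\in\Sigma_n$.
\begin{itemize}
\item[(P1)] On $\Delta_n$ one has $|\hat U-U|\le\delta_n$ and $|\hat U_t-V^*|\le P_n(\xi)+Q_n(\eta)$, where $0\le P_n,Q_n\le4KT$ and $\int P_n+\int Q_n\le\delta_n$.
\item[(P2)] If $E$ is a cell of stage $n$ or $E=\Omega_n\setminus\mathcal C_n$, then
\[
\Big|\iint_E\big(G(U+s,V^*)-\av{G(U+s,V)}\big)\Big|\le\delta_n/N_n .
\]
\item[(P3)] For all measurable $P,Q:[-t_n,t_n]\to[0,1]$, the function
\[
\mathcal E_s=G\big(U+s,V^*+P(\xi)+Q(\eta)\big)-G\big(U+s,V^*-P(\xi)-Q(\eta)\big)
\]
satisfies $\iint_{\Delta_n}\mathcal E_s\le Ct_n\big(\int P+\int Q\big)+\delta_n$.
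\end{itemize}
\end{lemma}

\begin{proof}
For each $n$, let $\varepsilon_n>0$ and let $\mathcal H_n$ be a finite set of bounded Borel functions $H(\xi,\eta,y,z)$. We claim that $y,z$ can be chosen so that
\begin{equation}\label{lln}
\int_{-t_n}^{t_n}\sup_{J}\Big|\int_J(H-\av H_z)^*\,d\eta\Big|\,d\xi\le\varepsilon_n\qquad(n\ge n_0,\ H\in\mathcal H_n),
\end{equation}
where $J$ runs over the subintervals of $[-t_n,t_n]$, and so that the same holds with the variables exchanged.

Cut $I_n$ and $-I_n$ into intervals of length at most $\lambda_n$, with $\lambda_n$ decreasing. Let $y$ and $z$ be constant on these intervals, with independent uniform values. For fixed $y$, $\xi$ and $J$, the inner integral is a sum of independent centered variables, of total variance at most $2t_n\lambda_n\|H\|_\infty^2$. It is also Lipschitz in the endpoints of $J$. The expectation of the left-hand side of \eqref{lln} therefore tends to $0$ with $\lambda_n$.

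By Markov's inequality, we can choose the $\lambda_n$ so that the probabilities of failure have sum less than $1$. By Fubini's theorem, \eqref{pq} almost surely remains valid a.e.\ after the substitution. This proves the claim.

We include in $\mathcal H_n$ the functions $p$, $q$, $\tilde G(U,V)$ and $G(U+s,V)$ for $s\in\Sigma_n$, together with their means in $z$. Applying \eqref{lln} in each variable gives $|\iint_E(H^*-\av H)|\le2\varepsilon_n$ for these functions and for every convex $E\subset[-t_n,t_n]^2$. Since $\Delta_n$, $\Delta_{n+1}$ and the cells are convex, (P2) holds for small $\varepsilon_n$.

Next,
\[
\hat U_\xi-p^*=-\int_{\sigma(\xi)}^\eta\big(\tilde G(U,V)-\av{\tilde G(U,V)}_z\big)^*d\eta',
\]
and similarly for $\hat U_\eta-q^*$. This gives $P_n$ and $Q_n$. Since $\av p=U_\xi$ and $\av q=U_\eta$, the gradient of $\hat U-U$ has integral $O(\varepsilon_n)$ over every rectangle in $[-t_n,t_n]^2$. The function $\hat U-U$ is uniformly Lipschitz and vanishes at the origin. By the Arzel\`a--Ascoli theorem, it is bounded by $\delta_n$ there once $\varepsilon_n$ is small. This proves (P1).

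Finally, set $\omega_v=G(U+s,V+v)-G(U+s,V-v)$ for $v\ge0$. Then $\mathcal E_s\le\omega_{2P}^*+\omega_{2Q}^*$. As in \eqref{lip}, both $\av{\omega_v}_z$ and $\av{\omega_v}_y$ are at most $4Kv/r_-$. Include in $\mathcal H_n$ the functions $\omega_v$ for $v$ in a fine finite grid of $[0,2]$. Round $2P(\xi)$ and $2Q(\eta)$ up to the grid and apply \eqref{lln}. Choosing first the grid and then $\varepsilon_n$ gives (P3).
\end{proof}

\begin{proposition}\label{prop}
Assume that, for large $n$,
\begin{gather}
S_{n+1}\le S_n/2,\qquad N_nt_n=o(1),\tag{C1}\\
c_*N_n\ell_n^2\,\beta(s_n/4,r_n)\ge s_{n-1}+2s_n,\qquad8\ell_n^2\,\beta(2s_n,3r_n)\le r_-s_n,\tag{C2}\\
\iint_{\Omega_n\setminus\mathcal C_n}\big(\beta(U+2S_n)-\beta(U-2S_n)\big)=o(s_n).\tag{C3}
\end{gather}
Then every Lipschitz state $X_0$ that agrees near $x_0$ with the initial state of $\hat U$ is branching.
\end{proposition}

\begin{proof}
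Let $\varphi_0\in C_c^\infty(0,1)$ equal $1$ near $x_0$. Fix a large $m$, put $\kappa=\delta_m$, and let $\mu\in[-s_m,s_m]$. Let $u$ be issued from $X_0+(\mu\varphi_0,0)$ and solve
\[
u_{\xi\eta}=\hat f\ \text{ on }\Delta_{m+1},\qquad u_{\xi\eta}=-G_\kappa(u,u_t)\ \text{ elsewhere}.
\]
The nonlinearity is Lipschitz, so $u$ is unique and depends continuously on $\mu$. On $\Delta_n$, for large $n$, we have $w:=u-\hat U=\mu+\I g$. Here $g=0$ on $\Delta_{m+1}$, and $g=\tilde G(U,V^*)-G_\kappa(u,u_t)$ elsewhere. Define
\[
W_n=w(t_{n+1},t_{n+1}),\qquad E_n=|\mu|+\iint_{\Delta_n}|g| .
\]
The number $W_n$ is the error that enters stage $n$.

\emph{Step 1: one stage amplifies the error.} We show that there is $n_1$, independent of $m$ and $\mu$, with the following property. If $n_1\le n\le m$, $|W_n|\le s_n$ and $E_{n+1}\le S_n/2$, then
\begin{equation}\label{stage}
E_n\le S_n,\qquad\text{and}\qquad W_n=\pm s_n\ \Longrightarrow\ \mp W_{n-1}>s_{n-1}.
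\end{equation}
All terms $o(s_n)$ below are uniform in $m$ and $\mu$.

Let $\Omega^\theta=\Omega_n\cap\{t\le\theta\}$. Suppose that, for every cell $\Gamma$ of stage $n$,
\begin{equation}\label{boot}
\iint_{\Omega^\theta}|g|\le\frac{S_n}2,\qquad
\iint_{\Omega^\theta\setminus\mathcal C_n}|g|+\iint_{\Omega^\theta\cap\Gamma}|g|\le\frac{s_n}2 .
\end{equation}
This is true for $\theta=0$. The past of a point of $\Omega^\theta$ lies in $\Delta_{n+1}\cup\Omega^\theta$. By (P1) and $\kappa\le\delta_n$, we get on $\Omega^\theta$
\[
|u-U|+\kappa\le2S_n,\qquad|u_t-V^*|+\kappa\le P(\xi)+Q(\eta).
\]
Here $P(\xi)$ is $P_n(\xi)+\kappa$ plus the integral of $|g(\xi,\cdot)|$ over the section of $\Delta_{n+1}\cup\Omega^\theta$, and $Q$ is defined symmetrically. Thus $P,Q\le1$ and $\int P+\int Q\le3S_n$. By (P3) and (C1),
\[
\iint_{\Delta_n}\mathcal E_s=o(s_n)\qquad(s\in\Sigma_n).
\]

By \eqref{moll}, both terms of $g$ lie between $G(U-2S_n,V^*)-\mathcal E_{-2S_n}$ and $G(U+2S_n,V^*)+\mathcal E_{2S_n}$. Using (P2), Lemma~\ref{lem:avg}(3) and (C3), we obtain
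\begin{equation}\label{off}
\iint_{\Omega^\theta\setminus\mathcal C_n}|g|\le\frac1{r_-}\iint_{\Omega_n\setminus\mathcal C_n}\big(\beta(U+2S_n)-\beta(U-2S_n)\big)+o(s_n)=o(s_n).
\end{equation}

The cells of stage $n$ do not influence each other. Hence \eqref{boot} gives $|w-W_n|\le s_n/2$ on $\Omega^\theta\cap\mathcal C_n$. Since $U=0$ there,
\begin{equation}\label{incell}
|u-W_n|+\kappa\le3s_n/4\quad\text{on }\Omega^\theta\cap\mathcal C_n .
\end{equation}
On this set, therefore,
\[
|g|\le G(2s_n,V^*)-G(-2s_n,V^*)+\mathcal E_{2s_n}+\mathcal E_{-2s_n}.
\]
By (P2), \eqref{resp} and (C2), one cell contributes at most $s_n/4+o(s_n)$ to $\iint_{\Omega^\theta}|g|$. All the cells together contribute at most $S_n/4+o(s_n)$. For large $n$, the inequalities \eqref{boot} are thus strict. By continuity they hold up to $\theta=t_n$, and $E_n\le S_n$.

Suppose now that $W_n=s_n$. By \eqref{incell},
\[
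-g\ge G(s_n/4,V^*)-G(0,V^*)-\mathcal E_{s_n/4}\quad\text{on }\mathcal C_n .
\]
Then (P2), \eqref{resp}, (C2) and \eqref{off} give
\[
W_{n-1}=W_n+\iint_{\Omega_n}g\le s_n-(s_{n-1}+2s_n)+o(s_n)<-s_{n-1}.
\]
The case $W_n=-s_n$ is symmetric, and \eqref{stage} is proved.

\emph{Step 2: shooting.} We claim that for $n_1\le n\le m$ there is a compact interval of values of $\mu$ on which $E_{n+1}\le S_n/2$ and whose image under $W_n$ is $[-s_n,s_n]$. This holds for $n=m$, because $W_m=\mu$ and $E_{m+1}=|\mu|$.

If it holds for some $n>n_1$, then \eqref{stage} gives $E_n\le S_n\le S_{n-1}/2$ on that interval. Moreover, the continuous function $W_{n-1}$ takes values on both sides of $[-s_{n-1},s_{n-1}]$. It therefore maps some compact subinterval exactly onto $[-s_{n-1},s_{n-1}]$. The claim follows by descending induction.

\emph{Step 3: the limit.} Fix $n\ge n_1$ and $\vartheta\in[-s_n,s_n]$. For every $m\ge n$, choose $\mu_m\in[-s_m,s_m]$ with $W_n=\vartheta$. As $m\to\infty$, the numbers $\mu_m$, $\delta_m$ and $|\Delta_{m+1}|$ tend to $0$. Lemma~\ref{lem:closure} yields a solution of \eqref{sys} with $d=0$, issued from $X_0$, whose value at $(t,x)=(t_{n+1},x_0)$ is $\hat U(t_{n+1},t_{n+1})+\vartheta$. It is Lipschitz by d'Alembert's formula. Since $n$ and $\vartheta$ are arbitrary, $X_0$ is branching.
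\end{proof}

\begin{remark}\label{rem:dense}
Density follows from Proposition~\ref{prop}. Approximate a given element of $\HH$ by a smooth state vanishing near $x=0$, and take $x_0$ inside that neighborhood. The initial state of $\hat U$ has zero position at $x_0$, and its slope and velocity are at most $R+4$ when $KT\le1$. Insert it on $|x-x_0|\le\varepsilon$, and bring the position back to zero linearly on $\varepsilon\le|x-x_0|\le2\varepsilon$. This changes the state by $O(\sqrt\varepsilon)$ in $\HH$.

The resulting Lipschitz bound does not depend on $K$. For an unbounded law, we first choose $b_0$ and $r_\pm$. We then truncate at a level $K$ so large that Remark~\ref{rem:trunc} applies and $G$ is unchanged on $[-1,1]\times[-R,R]$. We choose $n_0$ last.
\end{remark}

\paragraph{Reduction of (C3).}
If a Lipschitz function $Z$ is monotone on an interval and $|Z'|\ge\lambda>0$, a change of variables gives
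\begin{equation}\label{transv}
\int\big(\beta(Z+2S_n)-\beta(Z-2S_n)\big)\le CS_n/\lambda ,
\end{equation}
since $\beta$ is bounded and monotone.

Let $k\ge n$. Removing the flats from $[-t_n,0]\cup[t_{k+1},t_n]$ leaves at most $C\sum_{j=n}^kN_j$ intervals, on each of which $a_0$ and $b$ are constant and at least $b_0$ in modulus. By \eqref{grad} and \eqref{transv}, the points with $\xi$ or $\eta$ in one of these intervals contribute to (C3) at most
\begin{equation}\label{gaps}
Ct_nS_n\sum_{j=n}^kN_j .
\end{equation}
The rest of $\Omega_n\setminus\mathcal C_n$ is covered by two kinds of sets:
\begin{itemize}
\item[(I)] the products of two flats of stages between $n$ and $k$ that are not cells;
\item[(II)] the strips $I_n\times[0,t_{k+1}]$ and $[0,t_{k+1}]\times I_n$.
\end{itemize}

\subsection{General monotone laws}

\begin{proof}[Proof of Main Theorem~\ref{th:general}]
In each condition we may assume $\gamma<1$.

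\emph{Step 1: (i) implies (ii).} For small $s$, a maximal solution $Y$ of \eqref{ode} exists on $[0,Cs^\gamma]$, and $|Y|+|\dot Y|\le1$ there. Take $x_0=1/2$ and $X_0=(s\varphi,0)$. Apply Lemma~\ref{lem:closure} and Remark~\ref{rem:trunc}, with $\chi=0$ and right-hand side $\ddot Y$ on $D(Cs^\gamma,Cs^\gamma)$, and with $\chi=1$ and right-hand side $d$ elsewhere. The resulting function equals $Y$ on that triangle, so it solves \eqref{sys}. By (i), $Y(Cs^\gamma)=0$.

\emph{Step 2: (ii) implies (iii).} For $s>0$ we have $F(s,0)\ge0$. If $F(s,0)\le\bar d$, the constant $Y=s$ solves \eqref{ode} with $d=F(s,0)$, which is excluded for small $s$. Hence $F(s,0)>\bar d$ for all $s>0$. This gives the first half of \eqref{crit}.

Let $Y$ solve \eqref{ode} with $d=\bar d$. Wherever $Y>0$ and $\dot Y>0$, we have $\ddot Y<0$. Thus $Y$ is nonincreasing until its first zero. Before that time, $\dot Y$ reaches the value $-2v_s$, where $v_s=s^{1-\gamma}/(2C)$. On a set of times of positive measure we then have $Y<s$, $\dot Y<-v_s$ and $\ddot Y<0$. It follows that $F(s,-v_s)\ge\bar d$. Since $F(0,v)\le0$ for $v\le0$,
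\[
\int_{-1}^1F(s,v)\,dv=\int_{-1}^1\big(F(s,v)-F(0,v)\big)\,dv\ge\bar d\,v_s .
\]

It remains to check (C1)--(C3) under (iii). We distinguish two cases, according to the limit $G(0^-,v)=\lim_{s\uparrow0}G(s,v)$.
\begin{itemize}
\item Case A: $G(0^-,v)>0$ for some $v$. After increasing $v_*$, we have $G(s,v)\ge c$ for all small $|s|$ and all $v\ge v_*$.
\item Case B: $G(0^-,\cdot)\le0$. By oddness, $sG(s,v)\ge0$ everywhere. By \eqref{crit}, $\pm G(s,v)\ge c$ when $\pm s>0$ and $\pm v\ge v_*$.
\end{itemize}

\emph{Step 3: the parameters.} Let $\nu=\lceil4/\gamma\rceil$ and $L=11^{2\nu+1}$. Choose an integer $M$ so large that $\Lambda=9^M$ satisfies $\Lambda^{\gamma/4}\ge10L$ and $\Lambda\ge3\cdot8^M$. Set
\[
r_-=v_*+2,\qquad r_+=3^Mr_-,\qquad N_n=10^n,\qquad L_n=L^n .
\]
Take $b_0=v_*+3r_+$ in Case A, and $b_0=1$ in Case B.

For large $n$, consider $\beta_j=\beta(8^j\Lambda^{-n},3^jr_-)$ for $0\le j\le M$. We have $\beta_0\ge c\Lambda^{-n}$ by \eqref{crit}, and $\beta_M\le C$. Hence $\beta_{j+1}\le C9^n\beta_j$ for some $j=j(n)<M$. With this $j$, put
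\[
s_n=4\cdot8^j\Lambda^{-n},\qquad r_n=3^jr_- .
\]
Then
\[
24\le s_{n-1}/s_n\le\Lambda^2,\qquad\beta(2s_n,3r_n)\le C9^n\beta(s_n/4,r_n),\qquad\beta(s_n/4,r_n)\ge cs_n^{1-\gamma}.
\]
Define $\ell_n$ by equality in the first part of (C2). The second part holds for large $n$, because $\ell_n^2\beta(2s_n,3r_n)\le C(9/10)^ns_n$. Moreover $\ell_n\le C\Lambda^{-\gamma n/2}$, so that
\[
t_n\le C\Lambda^{-\gamma n/4}\le CL^{-n}.
\]
Thus (C1) holds.

\emph{Step 4: the slope of $U$ away from the cells.} Let $J$ be a flat, $\xi\in J$ and $\eta\notin\sigma(J)$. Every flat has its own gap on each side. The flats therefore fill at most a fraction $L^{-n_0}$ of the interval between $\sigma(J)$ and $\eta$. Since $U(\xi,\cdot)=0$ on $\sigma(J)$, estimate \eqref{grad} shows that $U(\xi,\eta)$ has the sign of $\eta-\sigma(\xi)$.

Suppose that $\eta$ is not in a flat, so that $\tilde G=G$ and $a(\xi)+b(\eta)=b_0$. In Case A we have $V\ge v_*$ and $|U|\le CT$, so $f\le-c$. In Case B, the density of $V$ is at least $c_*$ on $[-v_*-1,v_*+1]$, so $f\sgn U\le-c$. In both cases $|f|\ge c$, with a sign that depends only on the side of $\sigma(J)$ on which $\eta$ lies.

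Recall that $f=0$ on $J\times\sigma(J)$, and that $|f|\le K$ on the other flats. For large $n_0$, formula \eqref{U} gives, for all $\eta\notin\sigma(J)$,
\begin{equation}\label{slope}
|U_\xi(\xi,\eta)|\ge c\operatorname{dist}(\eta,\sigma(J)),
\end{equation}
with a sign independent of $\xi\in J$.

\emph{Step 5: proof of (C3).} Take $k=\nu n$. The term \eqref{gaps} is at most $CL^{-n}10^{(\nu+1)n}s_n=o(s_n)$. The strips (II) have area at most $2\tau_nt_{\nu n}\le C\tau_n\Lambda^{-n}=o(s_n)$, and the integrand is bounded.

Let $J\times J'$ be of type (I), with $J'$ of stage $j\ge n$. Then $\operatorname{dist}(J',\sigma(J))\ge L_j\ell_j$. By \eqref{transv} and \eqref{slope}, this product contributes at most $C\ell_jS_n/(L_j\ell_j)\le CS_nL^{-n}$. There are at most $C10^{2\nu n}$ such products. Their total contribution is at most $C10^{(2\nu+1)n}L^{-n}s_n=o(s_n)$.

Proposition~\ref{prop} and Remark~\ref{rem:dense} conclude the proof.
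\end{proof}

\subsection{Additive laws}

\begin{proof}[Proof of Main Theorem~\ref{th:osgood}]
By concavity, $\phi(s)/s$ is nonincreasing on $(0,\infty)$.

Assume \eqref{osgood}. Then $\phi$ is continuous and $|\phi(s)-\phi(s')|\le2\phi(|s-s'|)$. Let $w$ be the difference of two solutions with the same data, and let $\rho=\|w\|_{L^2(0,1)}$. When $\rho>0$ we have $\phi(|w|)\le\phi(\rho)(1+|w|/\rho)$. Hence $\|\phi(|w|)\|_{L^2}\le2\phi(\rho)$.

The energy identity and the monotonicity of $\psi$ give $\|w_t(t)\|_{L^2}\le4\int_0^t\phi(\rho)$. Therefore
\[
\rho(t)\le\Theta(t):=4\int_0^t(t-t')\phi(\rho(t'))\,dt' .
\]
Now $\Theta'\ge0$ and $\Theta''\le4\phi(\Theta)$, so $(\Theta')^2\le8\Theta\phi(\Theta)$. By \eqref{osgood} and Osgood's lemma, $\Theta=0$.

Assume that \eqref{osgood} fails. Here $\beta(s,r)=r\phi(s)/2$. Take
\[
b_0=r_\pm=r_n=L_n=1,\qquad s_n=2^{-n},\qquad\ell_n^2=\frac{s_n}{24\phi(s_n)},\qquad N_n=N .
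\]
Then $1\le\ell_n/\ell_{n+1}\le\sqrt2$, and the convergence of the integral gives $\sum\ell_n<\infty$. So (C1) holds. Since $\phi(2s)\le2\phi(s)$ and $\phi(s/4)\ge\phi(s)/4$, condition (C2) holds for a large constant $N$.

For (C3), take $k=n+1$. The term \eqref{gaps} is $O(t_ns_n)$. Put $\varrho=2t_n-\xi-\eta$. We claim that
\begin{equation}\label{far}
|A(\xi)+B(\eta)|\ge c(\varrho+\ell_n)\quad\text{on the sets (I) and (II)}.
\end{equation}
On (I) we have $\varrho\le C\ell_n$. Also $A+B=B(\eta)-B(\sigma(\xi))$, where $\eta$ and $\sigma(\xi)$ are separated by a gap of length at least $\ell_{n+1}$. On (II), one variable lies in $I_n$ and the other in some $I_j$ with $j\ge n+2$. By \eqref{AB},
\[
|A+B|\ge B(t_{n+1})-B(t_j)\ge\tfrac12(t_{n+1}-t_j).
\]
This gives \eqref{far}, since consecutive lengths $\tau_j$ are comparable.

The function $U-A-B$ vanishes at $(t_n,t_n)$, so it is at most $7Kt_n\varrho$ in modulus by \eqref{grad}. Hence $|U|\ge c\ell_n$ on (I) and (II) for large $n$. Also $S_n=O(\ell_n^2)$, and $\phi'(s)\le C/s$ a.e.\ on $(0,1)$. The integrand of (C3) is therefore at most $CS_n/\ell_n$ on these sets. As $|\Omega_n|\le4t_n\tau_n$, they contribute $O(t_ns_n)$.

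Proposition~\ref{prop} and Remark~\ref{rem:dense} conclude the proof.
\end{proof}

\subsection{The twisting law}

\begin{proof}[Proof of Main Theorem~\ref{th:twist}]
Take $x_0=1/2$, $\hat k_i=k_i/4$ and $K=\hat k_1+\hat k_2$. For any solution, $f=u_{\xi\eta}$ satisfies $|f|\le K$.

(a) Let $X_0=(x_0-x,1)$ near $x_0$. Near $\xi=\eta=0$, any solution satisfies $u=\eta+\I f$. There we have $u_\eta\ge1/2$, $u_t>0$ and $|u-\eta|\le K(\xi+\eta)^2/2$. Hence $f=-\hat k_1\sgn u-\hat k_2$ a.e., and this function is nonincreasing in $\eta$.

At a small fixed time $t>0$, the function $(u_t-u_x)/2$, written in the variable $\eta$, is
\[
q(\eta)=1+\int_{-\eta}^{2t-\eta}f(\xi,\eta)\,d\xi .
\]
For small $\varepsilon>0$ and $\varepsilon\le\xi\le\sqrt{\varepsilon/K}$, we have $u(\xi,-\varepsilon)<0<u(\xi,\varepsilon)$. Thus, for a.e.\ small $\varepsilon$,
\[
q(-\varepsilon)-q(\varepsilon)\ge2\hat k_1\sqrt{\varepsilon/K}-6K\varepsilon .
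\]
For an $H^1$ function this increment is $o(\sqrt\varepsilon)$. Hence $(u,u_t)(t)\notin\mathtt D$ for every small $t>0$.

(b) We use a self-similar version of the geometry of Section~\ref{sec:crit}, without gaps. For $n\ge3$, let $I_n=(2^{-n-1},2^{-n})$, $\Delta_n=D(2^{-n},2^{-n})$ and $\Omega_n=\Delta_n\setminus\Delta_{n+1}$. Divide $I_n$ into ten intervals $J$ of length $\ell_n=2^{-n}/20$. Let $\sigma$ reflect each $I_n$, and call the squares $J\times\sigma(J)$ cells. All the functions $A_i,B_i$ below vanish outside $(0,1/8)$ and satisfy $A_i(\xi/2)=A_i(\xi)/4$ and $B_i(\eta/2)=B_i(\eta)/4$ on that interval.

\emph{Step 1: a discontinuous profile.} Let $B_0=(\sup J)^2$ on each $J$, and $A_0=-B_0\circ\sigma$. The function $A_0(\xi)+B_0(\eta)$ vanishes on the cells and is at least $c4^{-n}$ in modulus on the rest of $\Omega_n$.

Let $f_0=-\hat k_1\sgn(A_0+B_0)$. It vanishes on the cells, so on each cell $\I f_0$ has the form $A_1(\xi)+B_1(\eta)$. Every row and every column contains exactly one cell. This defines $A_1$ and $B_1$, which are $O(4^{-n})$ on $I_n$. For a large $\Lambda$, put
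\[
A_2=\Lambda A_0-A_1,\qquad B_2=\Lambda B_0-B_1,\qquad U=A_2+B_2+\I f_0 .
\]
Then $U=0$ on the cells. On the rest of $\Omega_n$, we have $|U|\ge(4K+2)4^{-n}$ and $f_0=-\hat k_1\sgn U$.

\emph{Step 2: smoothing and dither.} Given $\varepsilon\in(0,1)$, we construct $A_3$ and $B_3$, smooth and compactly supported in each $I_n$, with two properties. First, outside a subset of $\Omega_n$ of measure at most $\varepsilon4^{-n}$,
\begin{equation}\label{good}
|A_3-A_2|+|B_3-B_2|\le\varepsilon4^{-n},\qquad|A_3'+B_3'|>4K2^{-n}.
\end{equation}
Second, $e=\sgn(A_3'(\xi)+B_3'(\eta))$ satisfies $|\I e|\le\varepsilon4^{-n}$ on $\Delta_n$.

Approximate $A_2$ and $B_2$ in measure on $I_3$ by functions in $C_c^\infty(I_3)$. Add to both the function $\lambda\chi_0(\cdot)\sin(\cdot/\lambda^2)$, where $\chi_0\in C_c^\infty(I_3)$ equals $1$ outside a set of small measure. Then extend by self-similarity. On $I_3\times I_m$, where the cutoffs equal $1$,
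\[
\lambda(A_3'+B_3')=\cos(\xi/\lambda^2)+2^{3-m}\cos(2^{m-3}\eta/\lambda^2)+O(\lambda).
\]
The periodic leading term has a negligible zero set, and its sign has mean zero. The same is true on $I_m\times I_3$ and where one variable is negative.

Now let $\lambda\to0$ and consider the part of $\Omega_3$ where the cutoffs equal $1$. There $|A_3'+B_3'|\to\infty$ in measure and $e\to0$ weakly-$*$. In particular, the integrals of $e$ over the intersections of this part with the triangles $D(\xi,\eta)$ tend to $0$ uniformly. Scaling and summing over the stages gives both properties.

Let $X_0$ be the initial state of the free wave $A_3+B_3$. By self-similarity, $A_3''$ and $B_3''$ are bounded, so $X_0$ has the stated regularity.

\emph{Step 3: two solutions.} Let $Z_n$ be the part of the cells in $\Omega_n$ where \eqref{good} holds. Fix $\varsigma=\pm1$. Lemma~\ref{lem:closure} gives a function $u$ issued from $X_0$ that satisfies \eqref{sys} outside $\bigcup_nZ_n$, and
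\[
f=u_{\xi\eta}=-\varsigma(-1)^n\hat k_1-\hat k_2e\quad\text{on }Z_n .
\]
On $\Delta_n$ we have $|\partial_t\I f|\le4K2^{-n}$ and $|\I(f-f_0)|\le4K4^{-n}$. Wherever \eqref{good} holds, it follows that $\sgn u_t=e\ne0$, and that $\sgn u=\sgn U\ne0$ off the cells.

Outside the exceptional sets, $f-f_0+\hat k_2e$ therefore equals $-\varsigma(-1)^m\hat k_1$ on the cells of $\Omega_m$ and vanishes elsewhere. The past of a point of $Z_n$ contains all the cells of $\Omega_m$ for $m>n$, together with a part of its own cell. At such a point,
\[
\varsigma(-1)^nu\ge-10\hat k_1\sum_{m>n}(-1)^{m-n}\ell_m^2-\hat k_1\ell_n^2-C\varepsilon4^{-n}=\hat k_1\ell_n^2-C\varepsilon4^{-n}.
\]
This is positive for small $\varepsilon$. The value prescribed on $Z_n$ is then exactly that of the feedback, so $u$ solves \eqref{sys} everywhere. The two solutions obtained for $\varsigma=\pm1$ have opposite signs on every $Z_n$, and these sets accumulate at $t=0$.
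\end{proof}

\section{Examples}\label{sec:ex}

\subsection{Second-order sliding-mode laws}

Let $k,\lambda>0$ and $0<\alpha<1$. The terminal and quasi-continuous laws, cf.\ \cite{Levant07}, are
\[
k\sgn\big(v+\lambda|s|^\alpha\sgn s\big),\qquad k\,\frac{v+\lambda|s|^{1/2}\sgn s}{|v|+\lambda|s|^{1/2}},
\]
with value $0$ at the origin. Both are monotone laws, and both equal $k$ for $s,v>0$. For small $s>0$, their integrals over $v\in[-1,1]$ are at least $cs^\alpha$ and $cs^{1/2}$ respectively. For the twisting law the integral is $2k_1$. All three satisfy \eqref{crit} and so have a dense set of branching states.

Condition \eqref{crit} is preserved when any monotone law is added. Linear terms, or the pointwise superlinear terms used for fixed-time convergence, do not change the conclusion.

The requirement $\gamma>0$ cannot be dropped. The law $k\sgn(v+\lambda s)$, whose sliding dynamics converges only exponentially, satisfies \eqref{crit} with $\gamma=0$. Its solutions are unique. Indeed, multiplying the equation for the difference $w$ of two solutions by $w_t+\lambda w$ gives a Gronwall inequality for $\|w_t+\lambda w\|_{L^2}^2+\|w_x\|_{L^2}^2$.

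\subsection{Continuous laws}

Main Theorem~\ref{th:osgood} shows that branching is not caused by the set-valued interpretation of the sign. It applies to the continuous homogeneous finite-time law
\[
F(s,v)=k_1|s|^{\alpha/(2-\alpha)}\sgn s+k_2|v|^\alpha\sgn v,\qquad0<\alpha<1,\quad k_1,k_2>0 .
\]
It also applies to the conservative equation $u_{tt}-u_{xx}+|u|^\alpha\sgn u=0$ for every $0\le\alpha<1$. If $\phi$ is as in the theorem and $\phi(s)=s|\log s|^\mu$ for small $s>0$, with $\mu\ge0$, then uniqueness holds exactly when $\mu\le2$.

\section{Conclusions and future work}\label{sec:concl}

We have shown that an odd monotone pointwise feedback cannot give the string both unique solutions and robust finite-time convergence with a power bound on the settling time. For additive laws with a concave restoring term, condition \eqref{osgood} is the exact threshold for uniqueness. The pointwise twisting loop is ill-posed for all positive gains, even without disturbance. Convergence results for these loops should therefore be stated for all solutions.

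Several questions remain. We do not know whether $C^\infty$ initial states can lead to non-uniqueness, or whether the power bound in Main Theorem~\ref{th:general} can be removed. Our results do not cover laws that are non-monotone, that depend on $u_x$, or that are nonlocal, such as those built on the functional sign in \cite{LRC,POU}.

\end{document}
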